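# A MULTIPLIER RULE FOR NON-SMOOTH SEMIVECTORIAL BILEVEL PROBLEMS AT IMPROPERLY EFFICIENT AND UNATTAINED SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimistic bilevel programs with locally Lipschitz data, $n$ upper-level variables, $m$ lower-level variables, and $s$ lower-level objectives minimized in the Pareto sense. Assuming partial calmness of the Charnes–Cooper reformulation and an inner semicompactness condition, we prove an alternative: either a Karush–Kuhn–Tucker (KKT) rule holds, or the responses at which the lower-level problem is not calm satisfy an explicit abnormal relation. The value function may be discontinuous, the lower-level solution may be improperly efficient, and the upper-level infimum need not be attained. The optimality conditions of El-Yahyaoui, El Idrissi, Kalmoun and Lafhim follow in a sharper form. If the lower-level objectives and all constraints are piecewise affine, the KKT rule holds, without further assumptions, at every local minimizer over the closure of the feasible set. Written with subgradients of the individual functions, the KKT rule requires at most $n+\min\{m,s\}$ responses, and this number is optimal.

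**Keywords.** Charnes–Cooper scalarization; Optimality conditions; Partial calmness; Proper efficiency; Semivectorial bilevel programming.

## 1. Introduction

We consider the semivectorial bilevel program, introduced by Bonnel and Morgan [1], in the form
$$\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad G(x)\le 0,\ \ y\in\Phi_{\rm eff}(x). \tag{SVBOP}$$
Here $\Phi_{\rm eff}(x)$ is the set of efficient solutions of
$$\min_y\ \big(f_1(x,y),\dots,f_s(x,y)\big)\quad\text{s.t.}\quad g(x,y)\le 0, \tag{P[x]}$$
with $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $g=(g_1,\dots,g_p)$. All functions are locally Lipschitz.

The weighted-sum approach to this problem is studied in [2, 3]. Lafhim and Zemkoho [4] use the frontier map instead, assuming a calmness condition, a domination property, and a Lipschitz-like feasible set mapping. Hoff and Mehlitz [5] examine closedness of the efficiency mappings and estimate coderivatives in the weakly efficient case. The Charnes–Cooper scalarization was applied to smooth data in [6].

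The closest work is that of El-Yahyaoui, El Idrissi, Kalmoun and Lafhim [7]. Their Theorems 5.1 and 5.2 give a multiplier rule for Lipschitz data that involves $n+m+1$ lower-level points. They assume partial calmness [8], or a condition implying it, and inner semicompactness or semicontinuity of the scalarized solution map. They also assume that $\operatorname{gph}\Phi_{\rm eff}$ is closed, that the scalarized feasible set mapping has the Aubin property, and that two auxiliary mappings are calm. Three limitations motivate this paper.

- The Aubin property fails already for the lower-level problem $\min\{y:y\ge0\}$. Together with the two calmness assumptions, it also forces a local form of proper efficiency in the sense of Geoffrion [9].
- The graph of $\Phi_{\rm eff}$ need not be closed, even for smooth data. The upper-level infimum may then be unattained.
- Partial calmness can fail even for piecewise affine data.

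Theorem 5.1 addresses the first two points. It retains only partial calmness and the compactness assumption, and it applies to local minimizers over the closure of the feasible set. It gives a KKT rule unless certain singular responses satisfy an abnormal relation. This exception cannot be removed, but it never occurs under the hypotheses of [7]. The conclusion is also stronger than that of [7]: the subdifferentials are not convexified, and the multipliers at regular responses can be confined to a prescribed cone.

Theorem 5.2 addresses all three points when $f,g,G$ are piecewise affine. It requires no calmness, convexity, boundedness, or constraint qualification. Proposition 5.1 determines the optimal number of lower-level points.

For scalar lower levels, the value function approach usually relies on Lipschitz continuity of the value function [8, 10], or on a directional version of it [11]. We work with Lipschitz substitutes for that function, and several ingredients have precedents. A max–min function that avoids lower-level constraint qualifications appears in Ye [12]. Royset [13] uses lower-level calmness at a single parameter to study stability. Compact multiplier sets are used for convex lower levels in [14]. Conditions that hold for every regular subgradient of the value function appear in [15]. Polyhedral error bounds are the standard tool for linear lower levels; see [16].

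Section 2 lists the tools we use, and Section 3 introduces the scalarization and the assumptions. Section 4 estimates the subdifferential of a penalized value function. Section 5 contains the optimality conditions and examples, and Section 6 concludes.

## 2. Preliminaries

Vector inequalities are componentwise, $d_+$ is the positive part of $d$, and $\mathbb B$ is the closed unit ball. We write $\partial$ and $\partial_C$ for the limiting and Clarke subdifferentials, and $N(z,\Omega)$ for the limiting normal cone. The support function of a set $Q$ is $\sigma_Q$.

Let $\varphi$ be real-valued and $\Theta$ vector-valued, both locally Lipschitz, and let $\Omega$ be closed. We use the following facts from [17, Chapters 6 and 8–10] and [18, Chapter 2].

**(P1)** The sum rule $\partial(\varphi_1+\varphi_2)\subseteq\partial\varphi_1+\partial\varphi_2$ holds, with equality if one term is smooth. Moreover,
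$$\partial(\varphi\circ\Theta)(z)\subseteq\bigcup_{c\in\partial\varphi(\Theta(z))}\partial\langle c,\Theta\rangle(z).$$
If $z$ locally minimizes $\varphi$ on $\Omega$, then $0\in\partial\varphi(z)+N(z,\Omega)$.

**(P2)** The mapping $(c,z)\mapsto\partial\langle c,\Theta\rangle(z)$ is locally bounded and has a closed graph. The mapping $N(\cdot,\Omega)$ has a closed graph.

**(P3)** The set $\partial_C\varphi(z)$ contains $\partial\varphi(z)$ and is the convex hull of the limits of gradients $\nabla\varphi(z_j)$ with $z_j\to z$. The Clarke subdifferential of a finite maximum lies in the convex hull of those of the active functions. Also, $\varphi(z')-\varphi(z)\in\langle\partial_C\varphi(z''),z'-z\rangle$ for some $z''\in[z,z']$.

**(P4)** If $z$ locally minimizes $\varphi$ on $\Omega$ and $\varphi$ is $K$-Lipschitz near $z$, then $z$ locally minimizes $\varphi+K\,d(\cdot,\Omega)$.

A multifunction is *polyhedral* if its graph is a finite union of convex polyhedra. A continuous map with such a graph is *piecewise affine*. Piecewise affine maps are globally Lipschitz, and they are stable under sums, maxima, and composition [19].

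**(P5)** (Robinson [20].) For a polyhedral multifunction $\Pi$ there is $\kappa>0$ such that every $t_0$ has a neighborhood on which $\Pi(t)\subseteq\Pi(t_0)+\kappa\|t-t_0\|\mathbb B$. The constant $\kappa$ does not depend on $t_0$.

**(P6)** (Hoffman [21].) For a matrix $A$ there is $\kappa>0$ such that every solvable system $Aw\le b$ has a solution with $\|w\|\le\kappa\|b\|$.

## 3. Charnes–Cooper scalarization and lower-level responses

Write $z=(x,y)$, and set
$$\Omega=\{z:G(x)\le0,\ g(z)\le0\},\qquad E=\{z\in\Omega:y\in\Phi_{\rm eff}(x)\}.$$
For $u=(x,v)\in\mathbb R^{n+s}$, $w\in\mathbb R^m$, and $d\in\mathbb R^{s+p}$, put
$$T(z)=(x,f(z)),\qquad \Delta(u,w)=\big(f(x,w)-v,\ g(x,w)\big),\qquad \Gamma(d)=d_1+\dots+d_s .$$
We denote the largest component of $d$ by $\max d$. The Charnes–Cooper problem has the feasible set $\Xi(z)=\{w:\Delta(T(z),w)\le0\}$. For $z\in\Omega$, its gap function is
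$$\psi(z)=\sup_{w\in\Xi(z)}\ \sum_{k=1}^s\big(f_k(x,y)-f_k(x,w)\big)\in[0,+\infty].$$
Let $S(z)$ be the set of maximizers. Directly from the definition of efficiency, $E=\{z\in\Omega:\psi(z)=0\}$.

**Definition 3.1.** A point $\bar z\in\operatorname{cl}E$ is a *relaxed local solution* of (SVBOP) if $F(z)\ge F(\bar z)$ for all $z\in E$ near $\bar z$.

The local solutions are exactly the relaxed local solutions that belong to $E$. Relaxed solutions exist whenever $\Omega$ is nonempty and compact. A related passage to closures is discussed in [5].

Fix $\bar z=(\bar x,\bar y)\in\operatorname{cl}E$, and put $\bar u=T(\bar z)$ and $\bar\Delta(w)=\Delta(\bar u,w)$. For $z\in E$, no $w$ satisfies $\Delta(T(z),w)<0$. Passing to the limit gives
$$\max\bar\Delta(w)\ge0\qquad\text{for all }w\in\mathbb R^m. \tag{3.1}$$
We call the elements of $\Xi(\bar z)$ *responses*. If $\bar z\in E$, then $\Xi(\bar z)=S(\bar z)$, and every response $w$ satisfies $f(\bar x,w)=f(\bar z)$.

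**Definition 3.2.** For $\mu=(\lambda,\vartheta)\in\mathbb R^s\times\mathbb R^p$, let $L_\mu=\langle\lambda,f\rangle+\langle\vartheta,g\rangle$. A *multiplier triple* $(w,\mu,a)$ is one that satisfies
$$\bar\Delta(w)\le0,\qquad\mu\ge0,\qquad\langle\mu,\bar\Delta(w)\rangle=0,\qquad(a,0)\in\partial L_\mu(\bar x,w).$$
For $\alpha\ge0$, the triples $(w_r,\mu_r,a_r)$, $r=1,\dots,\ell$, satisfy the rule $(R_\alpha)$ if
$$\Big(\sum_{r=1}^\ell a_r,\ 0\Big)\in\partial\Big(\alpha F+\Big\langle\sum_{r=1}^\ell\lambda_r,\ f\Big\rangle\Big)(\bar z)+N(\bar z,\Omega). \tag{$R_\alpha$}$$

Thus $(R_1)$ is a KKT rule, and $(R_0)$ is its abnormal counterpart. Empty sums are zero. By (P2), the set of triples is closed. It is also invariant under multiplication of $(\mu,a)$ by nonnegative scalars.

For general Lipschitz data we use two assumptions.

**(A1)** There is $\nu>0$ such that $F(z)+\nu\psi(z)\ge F(\bar z)$ for all $z\in\Omega$ near $\bar z$.

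**(A2)** There is a compact set $W\subseteq\Xi(\bar z)$ such that, for each $\varepsilon>0$, the set $S(z)$ meets $W+\varepsilon\mathbb B$ for all $z\in\Omega$ near $\bar z$.

At a local solution, (A1) is partial calmness [7, Proposition 5.1]. If $S$ is inner semicontinuous at $(\bar z,\bar w)$, then (A2) holds with $W=\{\bar w\}$.

Suppose instead that $S$ is inner semicompact at $\bar z$. As in [22], this includes nonemptiness of $S$ near $\bar z$. Then some closed ball meets $S(z)$ for all $z\in\Omega$ near $\bar z$. Since $\operatorname{gph}\Xi$ is closed, (A2) holds with $W$ equal to the intersection of that ball with $\Xi(\bar z)$.

**Definition 3.3.** Let $Q\subseteq[1,\infty)^s\times\mathbb R^p_+$ be nonempty, compact, and convex. A response $w$ is *$Q$-regular* if $\sigma_Q(\bar\Delta(w'))\ge0$ for all $w'$ near $w$. The compact set of points of $W$ that are not $Q$-regular is denoted by $W_Q$. A response is *calm* if it is $Q_M$-regular for some $M>0$, where $Q_M=[1,1+M]^s\times[0,M]^p$.

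Since $\sigma_{Q_M}(d)=\Gamma(d)+M\|d_+\|_1$, calmness of $w$ means that, for some $M$,
$$-\Gamma(\bar\Delta(w'))\le M\|\bar\Delta(w')_+\|_1\qquad\text{for all }w'\text{ near }w. \tag{3.2}$$
This condition concerns only the single problem $(P[\bar x])$. For feasible $w'$, it bounds the gains in the objectives by a multiple of the losses, which is a local form of proper efficiency.

The two auxiliary mappings of [7] are
$$\Psi_{\Upsilon_0}(t)=\{(z,w):g(x,w)\le t\},\qquad \Psi_\Xi(t)=\{(z,w):g(x,w)\le0,\ f(x,w)-f(z)\le t\}.$$

**Proposition 3.1.** *Let $\bar z\in E$ and $w\in S(\bar z)$. If $\Xi$ has the Aubin property at $(\bar z,w)$, and $\Psi_{\Upsilon_0}$ and $\Psi_\Xi$ are calm at $(0,\bar z,w)$, then $w$ is calm.*

*Proof.* Let $w'$ be near $w$, and put $\eta=\|\bar\Delta(w')_+\|_1$. The constants in $O(\eta)$ below do not depend on $w'$.

Calmness of $\Psi_{\Upsilon_0}$ gives $(z_1,w_1)\in\Psi_{\Upsilon_0}(0)$ within $O(\eta)$ of $(\bar z,w')$. Since $f$ is locally Lipschitz, $(f(x_1,w_1)-f(z_1))_+=O(\eta)$. Calmness of $\Psi_\Xi$ then gives a point of $\operatorname{gph}\Xi$ within $O(\eta)$ of $(\bar z,w')$. The Aubin property yields $w''\in\Xi(\bar z)$ with $\|w''-w'\|=O(\eta)$.

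As $\bar y$ is efficient, $f(\bar x,w'')=f(\bar z)$. Hence $\Gamma(\bar\Delta(w'))=O(\eta)$, which proves (3.2). ∎

## 4. Subdifferential estimate of a penalized value function

Let $\rho:\mathbb R^{s+p}\to\mathbb R$ be convex, and let $B,C\subseteq\mathbb R^m$ be nonempty closed sets with $C\subseteq\operatorname{int}B$. Define
$$H(u)=\sup_{w\in B}\big\{-\rho(\Delta(u,w))-d(w,C)^2\big\}. \tag{4.1}$$
The distance term keeps the relevant maximizers away from the boundary of $B$.

**Theorem 4.1.** *Assume that $\rho(\bar\Delta(w))\ge0$ on $B$, and that either*

(i) *$B$ is compact, or*

(ii) *$B=C=\mathbb R^m$ and $\rho,f,g$ are piecewise affine.*

*Then $H$ is Lipschitz near $\bar u$, the supremum is attained, and $H(\bar u)\le0$. In case* (ii)*, $H$ is piecewise affine.*

*If $H(\bar u)=0$, then every limit of gradients $\nabla H(u_j)$ with $u_j\to\bar u$ has the form $(-a,\lambda)$, where, for some $w\in C$ and some $\vartheta$,*
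$$\rho(\bar\Delta(w))=0,\qquad\mu=(\lambda,\vartheta)\in\partial\rho(\bar\Delta(w)),\qquad(a,0)\in\partial L_\mu(\bar x,w). \tag{4.2}$$

*Proof.* Put $\theta(u,w)=\rho(\Delta(u,w))+d(w,C)^2$. Clearly $H(\bar u)\le0$. In case (i), Lipschitz continuity and attainment follow from compactness of $B$.

In case (ii), $\theta$ is globally Lipschitz and $H(\bar u)$ is finite. Hence $H$ is finite and Lipschitz everywhere. The set $\operatorname{epi}\theta$ is a finite union of convex polyhedra, and so is its projection
$$\{(u,t):\theta(u,w)\le t\text{ for some }w\}.$$
This projection is therefore closed and equals $\operatorname{epi}(-H)$. Thus the supremum is attained and $H$ is piecewise affine. Applying (P6) to each polyhedron of $\operatorname{epi}\theta$ shows that maximizers can be chosen in a bounded set when $u$ is near $\bar u$.

Now let $H(\bar u)=0$, $u_j\to\bar u$, and $\nabla H(u_j)\to b$. In both cases we may choose maximizers $w_j$ which, along a subsequence, converge to some $w\in B$. Then $\theta(\bar u,w)=0$. Both terms of $\theta(\bar u,w)$ are nonnegative, so $w\in C$ and $\rho(\bar\Delta(w))=0$. In particular, $w_j\in\operatorname{int}B$ for large $j$.

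The function $\theta+H$ is nonnegative on $\mathbb R^{n+s}\times B$ and vanishes at $(u_j,w_j)$. Hence $(-\nabla H(u_j),0)$ is a Fréchet subgradient of $\theta$ at that point, and in the limit
$$(-b,0)\in\partial\theta(\bar u,w).$$
The function $d(\cdot,C)^2$ has Lipschitz modulus zero at $w\in C$, so its subdifferential there is $\{0\}$. By (P1), there is $\mu\in\partial\rho(\bar\Delta(w))$ with $(-b,0)\in\partial\langle\mu,\Delta\rangle(\bar u,w)$. Since
$$\langle\mu,\Delta(u,w)\rangle=L_\mu(x,w)-\langle\lambda,v\rangle,$$
we obtain $-b=(a,-\lambda)$ with $(a,0)\in\partial L_\mu(\bar x,w)$. ∎

**Remark 4.1.** Two choices of $\rho$ will be used repeatedly.

(1) Let $\rho(d)=\sigma_Q(d)+\|d_+\|^2$, and suppose that $\sigma_Q(\bar\Delta(\cdot))\ge0$ on $B$. Then (4.2) forces $\bar\Delta(w)\le0$ and $\sigma_Q(\bar\Delta(w))=0$. The squared term has zero gradient at $\bar\Delta(w)$, so $(w,\mu,a)$ is a multiplier triple with $\mu\in Q$.

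(2) Let $\rho(d)=\max d$. By (3.1), the sign hypothesis of Theorem 4.1 holds for every $B$. In this case (4.2) gives a multiplier triple with $\|\mu\|_1=1$.

## 5. Necessary optimality conditions

Our first main result places no regularity assumption on the lower-level problem beyond (A1) and (A2).

**Theorem 5.1.** *Let $\bar z$ be a relaxed local solution of* (SVBOP) *that satisfies* (A1) *and* (A2)*. Let $Q\subseteq[1,\infty)^s\times\mathbb R^p_+$ be any nonempty compact convex set. Then at least one of the following statements holds.*

(a) *The rule $(R_1)$ is satisfied by $\ell\le n+s$ triples with $w_r\in W$. For each $r$, either $w_r\in W_Q$, or $\mu_r$ is a positive multiple of an element of $Q$.*

(b) *The rule $(R_0)$ is satisfied by $n+s+1$ triples with $w_r\in W_Q$ and $\sum_r\|\mu_r\|_1=1$.*

*If $W_Q=\emptyset$, then* (a) *holds with $\ell\ge1$.*

*Proof.* **Step 1: separating the responses.** Fix $\varepsilon>0$, and let
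$$W'=\{w\in W:d(w,W_Q)\ge\varepsilon/2\},$$
where $d(w,\emptyset)=+\infty$. This compact set consists of $Q$-regular points. Hence there is $\delta\in(0,\varepsilon/2]$ such that $\sigma_Q(\bar\Delta(\cdot))\ge0$ on $W'+2\delta\mathbb B$. Define $H_1$ and $H_2$ by (4.1), with
$$\begin{aligned}
C_1&=W'+\delta\mathbb B,& B_1&=W'+2\delta\mathbb B,& \rho_1(d)&=\sigma_Q(d)+\|d_+\|^2,\\
C_2&=W_Q+\varepsilon\mathbb B,& B_2&=W_Q+2\varepsilon\mathbb B,& \rho_2(d)&=\max d .
\end{aligned}$$
If $C_i$ is empty, the term containing $H_i$ is omitted below. Theorem 4.1(i) applies to each function that is present, and $W+\delta\mathbb B\subseteq C_1\cup C_2$.

**Step 2: a Lipschitz problem solved by $\bar z$.** Put
$$\varphi(t,u)=\max\{t-F(\bar z)+\nu H_1(u),\ H_2(u)\}.$$
For $z\in\Omega$ near $\bar z$, assumption (A2) gives $w\in S(z)\cap(C_1\cup C_2)$. Write $d=\Delta(T(z),w)$, so that $d\le0$.

If $w\in C_2$, then $H_2(T(z))\ge-\max d\ge0$. If $w\in C_1$, then
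$$H_1(T(z))\ge-\sigma_Q(d)=\min_{\mu\in Q}\langle\mu,-d\rangle\ge-\Gamma(d)=\psi(z),$$
and (A1) applies. In both cases $\varphi(F(z),T(z))\ge0$.

On the other hand, $H_i(\bar u)\le0$ gives $\varphi(F(\bar z),\bar u)\le0$. Thus $\bar z$ locally minimizes $\varphi(F(\cdot),T(\cdot))$ on $\Omega$, with value zero.

**Step 3: multipliers for fixed $\varepsilon$.** By (P1) and (P3), there are $\alpha\in[0,1]$ and $b_i\in\partial_CH_i(\bar u)$ such that
$$0\in\partial\big(\alpha F+\langle\alpha\nu b_1+(1-\alpha)b_2,\ T\rangle\big)(\bar z)+N(\bar z,\Omega). \tag{5.1}$$
Here $\alpha>0$ only if $H_1$ is present and $H_1(\bar u)=0$. Likewise, $\alpha<1$ only if $H_2$ is present and $H_2(\bar u)=0$.

By (P3), Theorem 4.1, and Carathéodory's theorem, each $b_i$ with a nonzero coefficient in (5.1) is a convex combination of $n+s+1$ vectors $(-a,\lambda)$. By Remark 4.1, these vectors come from multiplier triples. The triples for $b_1$ have $w\in C_1$ and $\mu\in Q$. Those for $b_2$ have $w\in C_2$ and $\|\mu\|_1=1$.

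**Step 4: the limit.** Let $\varepsilon\downarrow0$. The constant $\nu$ and the set $Q$ are fixed, so the points $w$, the multipliers $\mu$, and the coefficients stay bounded. By (P2), so do the vectors $a$.

Pass to a subsequence along which the same terms occur in (5.1) and all these quantities converge. By (P2), the limits are triples, and (5.1) is preserved. The limiting triples of the first group have $w\in W$ and $\mu\in Q$. Those of the second group have $w\in W_Q$ and $\|\mu\|_1=1$.

Note that $\langle(-a,\lambda),T(z)\rangle=-\langle a,x\rangle+\langle\lambda,f(z)\rangle$. Absorbing the coefficients into the triples therefore turns (5.1) into $(R_\alpha)$.

If $\alpha=0$, only the second group remains, and (b) holds. If $\alpha>0$, divide by $\alpha$ to obtain $(R_1)$. This rule depends on the triples only through $\sum_r(a_r,\lambda_r)\in\mathbb R^{n+s}$. By Carathéodory's theorem for cones, positive multiples of at most $n+s$ of the triples give the same sum. This proves (a).

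Finally, if $W_Q=\emptyset$, then $\alpha=1$ throughout, and every component of $\sum_r\lambda_r$ is at least $\nu$. Hence $\ell\ge1$. ∎

The choice $Q=Q_M$ gives a statement that does not mention $Q$.

**Corollary 5.1.** *Let $\bar z$ be a relaxed local solution that satisfies* (A1) *and* (A2)*. Suppose that no finite family of triples at non-calm points of $W$, with multipliers not all zero, satisfies $(R_0)$. Then $(R_1)$ holds with $\ell\le n+s$. If every point of $W$ is calm, one can take $\ell\ge1$ and $\lambda_r>0$ for all $r$.*

*Proof.* As $M\to\infty$, the compact sets $W_{Q_M}$ decrease to the set of non-calm points of $W$. If alternative (b) held for every $M$, a limit of the corresponding triples would contradict the hypothesis, by (P2). So (a) holds for some $M$. If all points of $W$ are calm, compactness gives $W_{Q_M}=\emptyset$ for large $M$. ∎

**Remark 5.1.** By the sum rule, $(R_1)$ implies the following *separated form*. There are $z_F^*\in\partial F(\bar z)$ and $z_k^*\in\partial f_k(\bar z)$ such that
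$$\begin{gathered}
0\in z_F^*+\sum_{r=1}^\ell\Big(\sum_{k=1}^s\lambda_{r,k}z_k^*-(a_r,0)\Big)+N(\bar z,\Omega),\\
(a_r,0)\in\sum_{k=1}^s\lambda_{r,k}\,\partial f_k(\bar x,w_r)+\sum_{j=1}^p\vartheta_{r,j}\,\partial g_j(\bar x,w_r),
\end{gathered} \tag{5.2}$$
where $\mu_r\ge0$, $\bar\Delta(w_r)\le0$, and $\langle\mu_r,\bar\Delta(w_r)\rangle=0$.

The vectors in the large parentheses lie in $\mathbb R^{n+m}$. A further application of Carathéodory's theorem for cones therefore gives (5.2) with $0\le\ell\le n+\min\{m,s\}$.

**Corollary 5.2.** *Under the hypotheses of* [7, Theorem 5.1] *or* [7, Theorem 5.2]*, assumptions* (A1) *and* (A2) *hold and every point of $W$ is calm. Consequently, both theorems follow from Theorem 5.1.*

*Proof.* Assumption (A2) was verified in Section 3, and calmness follows from Proposition 3.1. In [7, Theorem 5.2], (A1) is assumed.

In [7, Theorem 5.1], $\psi$ is Lipschitz near $\bar z$, the set $\Omega$ is regular and semismooth at $\bar z$, and
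$$\partial\psi(\bar z)\cap-\operatorname{bd}N(\bar z,\Omega)=\emptyset .$$
By [23, Section 3], these conditions imply calmness of $t\mapsto\{z\in\Omega:\psi(z)\le t\}$ at $(0,\bar z)$. Then (P4) gives (A1).

Apply Theorem 5.1 with $Q=Q_M$ and $M$ large, and pass to (5.2). We can write
$$\mu_r=\nu'\xi_r\big((1,\dots,1)+\delta_r,\ \vartheta_r'\big),$$
with $\nu'>0$, $\delta_r\ge0$, and $\xi$ in the unit simplex. Carathéodory's theorem for convex hulls in $\mathbb R^{n+m}$ leaves at most $n+m+1$ terms.

It remains to expand $N(\bar z,\Omega)$ by [7, Lemma 5.1], the only step that uses the upper- and lower-level regularity conditions of [7]. The result is the system of [7], in which all subgradients of $f_k$ at $\bar z$ are taken equal to $z_k^*$, apart from those in the lower-level conditions, and the two subgradients of $f_k$ in each lower-level condition coincide. ∎

The freedom to choose $Q$ allows the multipliers to be prescribed. Let $\Lambda$ be the set of $\mu=(\lambda,\vartheta)$ with $\lambda>0$, $\vartheta\ge0$, and $\langle\mu,\bar\Delta(w)\rangle\ge0$ for all $w\in\mathbb R^m$.

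**Corollary 5.3.** *Let $\bar z$ be a local solution that satisfies* (A1) *and* (A2)*.*

(a) *For every $\mu\in\Lambda$, the rule $(R_1)$ holds with $1\le\ell\le n+1$ and with every $\mu_r$ a positive multiple of $\mu$.*

(b) *Suppose that all $f_k(x,\cdot)$ and $g_j(x,\cdot)$ are convex for $x$ near $\bar x$. Then $(R_1)$ holds with $\ell\ge1$ and all $\lambda_r>0$ if and only if $\Lambda\ne\emptyset$.*

*Proof.* (a) Take $Q=\{\mu/\min_k\lambda_k\}$, so that $W_Q=\emptyset$. The vectors $(a_r,\lambda_r)$ then lie in a subspace of dimension $n+1$, and Carathéodory's theorem gives the bound on $\ell$.

(b) Sufficiency is (a). Conversely, let $(w,\mu,a)$ be a triple with $\lambda>0$. Then $(a,0)$ is a limit of Fréchet subgradients $(a_j,c_j)$ of $L_\mu$ at points $(x_j,w_j)\to(\bar x,w)$. By convexity,
$$L_\mu(x_j,w')\ge L_\mu(x_j,w_j)+\langle c_j,w'-w_j\rangle\qquad\text{for all }w'.$$
In the limit, $\langle\mu,\bar\Delta(w')\rangle\ge\langle\mu,\bar\Delta(w)\rangle=0$. Thus $\mu\in\Lambda$. ∎

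The next example has one improperly efficient solution and one unattained solution. The conclusion of [7] is false at both.

**Example 5.1.** Let $n=m=1$, $s=2$, $G\equiv-1$, and $g(x,y)=(y^2-1)(y-2)(y-4)$. The lower-level feasible set is $[-1,1]\cup[2,4]$. Let $f$ be smooth, with
$$f(x,y)=(y,-y)\quad(|y|\le1),\qquad f(x,3+t)=(-t,\ t^2-x)\quad(|t|\le1).$$
For $|y|<1$, the point $3+t$ dominates $y$ exactly when $t\ge-y$ and $t^2\le x-y$, with at least one strict inequality. In this strip, $E$ is therefore the nonclosed set
$$\{y>0,\ x<y\}\cup\{y\le0,\ x\le y+y^2\}.$$
For $\eta\in\{0,\tfrac12\}$, take $F(x,y)=y-x+(y-\eta)^2$ and $\bar z=(\eta,\eta)$.

- For $\eta=0$, the point $\bar z$ is an improperly efficient local solution. If $F(z)<0$ near $\bar z$, then $t=\sqrt{x-y}>|y|$ and $\psi(z)\ge t+y\ge t^2-y^2=-F(z)$. So (A1) holds. Since $\psi(x,0)\ge\sqrt x$ for small $x>0$, the function $\psi$ is not Lipschitz.
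- For $\eta=\frac12$, the point $\bar z$ is a relaxed local solution outside $E$. If $F(z)<0$ near $\bar z$, then $x>y$ and $\psi(z)\ge y$. So (A1) holds again, while $\psi$ is discontinuous at $\bar z$.

In both cases (A2) holds with $W=\{\eta,3\}$, and $W_Q=\{3\}$ for $Q=\{(1,1,0)\}$. The triples at $w=3$ have $\lambda=(0,\tau)$, $\vartheta=0$, and $a=-\tau$. The rule $(R_0)$ reads $(-\tau,0)=(0,-\tau)$, so alternative (b) is impossible. Theorem 5.1 thus gives $(R_1)$, which indeed holds with $\tau=1$.

Triples with $\lambda>0$ exist only at $w=\eta$, and they have $\lambda_1=\lambda_2$ and $a=0$. Using these alone would require $\nabla F(\bar z)=0$. Hence zero weights are unavoidable.

**Example 5.2.** Alternative (b) cannot be deleted, even when $\Xi$ has the Aubin property. Let $n=m=1$, $G\equiv g\equiv-1$, $f=(y,y^2)$, $F=-y$, and $\bar z=0$. Then $\Xi(z)=[-|y|,y]$ and $\psi(z)=2y_+$ near $0$. Thus (A1) and (A2) hold with $W=\{0\}$. Every triple has $\lambda_1=0$ and $a=0$, so $(R_1)$ fails.

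We now turn to piecewise affine data, for which (A1), (A2), and alternative (b) are all unnecessary. The difficulty at an unattained solution is that linearizing at $\bar z$ can produce points outside $\operatorname{cl}E$. We avoid this by translating the linearized system to nearby efficient points.

**Theorem 5.2.** *Let $f,g,G$ be piecewise affine and let $F$ be locally Lipschitz. Then every relaxed local solution $\bar z$ of* (SVBOP) *satisfies $(R_1)$ with $\ell\le n+s$ triples. If $\bar z\in E$, the triples can be chosen with $\lambda_r>0$ for all $r$.*

*Proof.* **Step 1: choice of $\rho$.** If $\bar z\notin E$, let $\rho(d)=\max d$.

If $\bar z\in E$, consider the polyhedral multifunction
$$t\mapsto\{\Gamma(\bar\Delta(w)):\max\bar\Delta(w)\le t\}.$$
Its value at $0$ is $\{0\}$. By (P5) and (3.1), there are $\kappa,\delta>0$ such that
$$|\Gamma(\bar\Delta(w))|\le\kappa\max\bar\Delta(w)\qquad\text{whenever }\max\bar\Delta(w)\le\delta .$$
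In this case let
$$\rho(d)=\max d+\max\{\Gamma(d)/(2\kappa),\ -\delta\}.$$
If $0<\max\bar\Delta(w)\le\delta$, then $\rho(\bar\Delta(w))\ge\frac12\max\bar\Delta(w)>0$. If $\max\bar\Delta(w)>\delta$, then $\rho(\bar\Delta(w))>0$ as well. If $\max\bar\Delta(w)=0$, then $\Gamma(\bar\Delta(w))=0$ and $\rho(\bar\Delta(w))=0$. In this last case, the elements of $\partial\rho(\bar\Delta(w))$ are
$$\mu=\mu'+\tfrac1{2\kappa}\nabla\Gamma,\qquad\mu'\ge0,\quad\|\mu'\|_1=1,\quad\langle\mu',\bar\Delta(w)\rangle=0 .$$
Hence (4.2) gives multiplier triples with $\lambda>0$.

For either choice of $\rho$, define $H$ by (4.1) with $B=C=\mathbb R^m$. Theorem 4.1(ii) applies, and the choice $w=\bar y$ shows that $H(\bar u)=0$.

As $H$ is piecewise affine, it has finitely many gradients. Let $b_i$, $i\in I$, be those that occur arbitrarily close to $\bar u$. Each $b_i$ equals $(-a_i,\lambda_i)$ for some triple, with $\lambda_i>0$ if $\bar z\in E$. By (P3), there is an open ball $V$ around $\bar u$ such that
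$$H(u')-H(u)\le\max_{i\in I}\langle b_i,u'-u\rangle\qquad(u,u'\in V). \tag{5.3}$$

**Step 2: polyhedral subsets of $E$.** Choose a closed ball $U$ around $\bar z$ such that $T(U)\subseteq V$ and $F\ge F(\bar z)$ on $E\cap U$. Choose $z_j'\in E\cap U$ with $z_j'\to\bar z$, taking $z'_j=\bar z$ if $\bar z\in E$. Set
$$P_j=\{z\in\Omega:\langle b_i,T(z)-T(z_j')\rangle\le0\ \text{ for all }i\in I\}.$$
We claim that $P_j\cap U\subseteq E$. Suppose that $z\in P_j\cap U$ and that some feasible $w$ dominates $y$.

If $\bar z\in E$, then $d=\Delta(T(z),w)$ satisfies $d\le0$ and $\Gamma(d)<0$. Hence $\rho(d)<0$ and $H(T(z))>0$. But (5.3) gives $H(T(z))\le H(\bar u)=0$, a contradiction.

If $\bar z\notin E$, put $c=f(z)-f(x,w)$, so that $c\ge0$ and $c\ne0$. For $\tau\in(0,1]$, we have $\Delta(T(z)-(0,\tau c),w)\le0$. For small $\tau$, inequality (5.3) therefore gives
$$H\big(T(z_j')-(0,\tau c)\big)\ge H\big(T(z)-(0,\tau c)\big)\ge0 .$$
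The supremum on the left is attained. Hence some $w'$ satisfies
$$g(x_j',w')\le0,\qquad f(x_j',w')\le f(z_j')-\tau c .$$
This contradicts $z_j'\in E$, and the claim follows.

**Step 3: bounded multipliers.** Let $z_j$ minimize $\widetilde F=F+\|\cdot-\bar z\|^2$ on the compact set $P_j\cap U$, which contains $z_j'$. Step 2 gives $F(z_j)\ge F(\bar z)$, so
$$\|z_j-\bar z\|^2\le F(z_j')-F(\bar z)+\|z_j'-\bar z\|^2\to0 .$$
For large $j$, the point $z_j$ is thus a local minimizer of $\widetilde F$ on $P_j$.

Apply (P5) to the polyhedral multifunction $t\mapsto\{z\in\Omega:\langle b_i,T(z)\rangle\le t_i,\ i\in I\}$. It gives a constant $\kappa'$, independent of $j$, such that
$$d(z,P_j)\le\kappa'\sum_{i\in I}\langle b_i,T(z)-T(z_j')\rangle_+\qquad\text{for }z\in\Omega\text{ near }z_j .$$
Let $K$ be a Lipschitz constant of $\widetilde F$ on $U$. By (P4), the point $z_j$ locally minimizes
$$\widetilde F(z)+K\kappa'\sum_{i\in I}\langle b_i,T(z)-T(z_j')\rangle_+$$
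on $\Omega$. By (P1), there are $t_{j,i}\in[0,K\kappa']$ with
$$-2(z_j-\bar z)\in\partial\Big(F+\Big\langle\sum_{i\in I}t_{j,i}b_i,\ T\Big\rangle\Big)(z_j)+N(z_j,\Omega).$$
Passing to a subsequence and using (P2), we obtain $(R_1)$ for nonnegative multiples of the triples of Step 1. Discard the zero terms and apply Carathéodory's theorem for cones to get $\ell\le n+s$. ∎

In the two constructions below, $f$ is specified as a Lipschitz piecewise affine map on a finite union of polytopes. Each component extends to a piecewise affine function on the whole space by the formula $\min_{z'}\{f_k(z')+K\|z-z'\|_1\}$, with $K$ large.

**Example 5.3.** Theorem 5.2 covers solutions that are not partially calm. Let $G$ describe $x\in[0,1]$, and let $g$ be the distance from $y$ to $[0,1]\cup[2,3]\cup\{4\}$. For $x,t\in[0,1]$, put
$$f(x,t)=(t,-t),\qquad f(x,2+t)=(t,-2t),\qquad f(x,4)=(-x,0).$$
Near the origin, $\psi(x,y)=y$ for $y>0$, and $\psi(x,0)=x$. The origin is thus an isolated point of $E$, and a local solution for $F=-x$. Assumption (A1) fails along $y=x^2$.

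Finally, we show that the number of responses in Remark 5.1 is optimal.

**Proposition 5.1.** *For all $n,m,s\ge1$, there is a problem with piecewise affine data and a local solution at which* (A1) *and* (A2) *hold, all responses are calm, and every system* (5.2) *involves at least $n+\min\{m,s\}$ distinct responses.*

*Proof.* Let $h=\min\{m,s-1\}$, and write $y=(y',y'')\in\mathbb R^h\times\mathbb R^{m-h}$. We construct $h+1$ objectives. If $s>h+1$, we repeat the last one. In that case $y''$ is absent and the objectives below are affine near every response, so the repeated objectives enter (5.2) only through the sum of their weights.

Let $\mathbf 1$ denote a vector of ones and $e_i$ a coordinate vector. For $r=0,\dots,h+n$, define $(\lambda^r,a^r)\in\mathbb R^{h+1}\times\mathbb R^n$ by
$$\begin{aligned}
(\lambda^0,a^0)&=(\mathbf 1,0),\\
(\lambda^r,a^r)&=(\mathbf 1+e_r,0)&&(1\le r\le h),\\
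(\lambda^{h+i},a^{h+i})&=(\mathbf 1,-e_i)&&(1\le i\le n).
\end{aligned}$$
Choose linear bijections $A_r:\mathbb R^h\to(\lambda^r)^\perp$, with $A_0y'=(y',-\sum_iy_i')$. Put $c_r=3re_1\in\mathbb R^m$, $G\equiv-1$, and $g(x,y)=\min_r\|y-c_r\|_\infty-1$. The lower-level feasible set is a disjoint union of boxes centered at the points $c_r$. For $\|x\|_\infty,\|y\|_\infty\le1$, set
$$f(x,c_r+y)=A_ry'+\Big(\|y''\|_1+\frac{\langle a^r,x\rangle}{\langle\lambda^r,\mathbf 1\rangle}\Big)\mathbf 1 .$$
Finally, let
$$F=-\sum_ix_i-\sum_iy_i'+Dy''_1,\qquad D=1+\sum_{r\ge1}\langle\lambda^r,\mathbf 1\rangle,$$
where the last term of $F$ is omitted if $m=h$.

On the $r$th box we have $\langle\lambda^r,f\rangle\ge\langle a^r,x\rangle$. For small $x$, every small vector $v$ with $\langle\lambda^r,v\rangle=\langle a^r,x\rangle$ is attained on that box. Subtracting a multiple of $\mathbf 1$ from $f(z)$ to reach these hyperplanes gives, near $0$ and for some $\gamma>0$,
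$$\psi(z)\ge\gamma\max\{\|y''\|_1,\ x_1,\dots,x_n,\ y_1',\dots,y_h'\}.$$
The inequalities $\langle\lambda^r,f\rangle\ge\langle a^r,x\rangle$ also show that all points near $0$ with $x\le0$, $y'\le0$, and $y''=0$ belong to $E$. Hence $\bar z=0$ is a local solution that satisfies (A1).

The responses are exactly the points $c_r$. They are calm, because $\langle\lambda^r,f(0,\cdot)\rangle\ge0$ near $c_r$. Assumption (A2) follows from compactness of the boxes.

At $c_r$, the constraint $g$ is inactive, and the second line of (5.2) forces $A_r^\top\lambda=0$. Thus $(\lambda,a)$ is a nonnegative multiple of $(\lambda^r,a^r)$. Let $t_r$ be the sum of these factors over all terms with response $c_r$.

Since $N(0,\Omega)=\{0\}$, the $x$-components of the first line of (5.2) give $t_{h+i}=1$ for $1\le i\le n$. The $y'$-components give $t_r=1$ for $1\le r\le h$. If $m>h$, the $y_1''$-component gives $\sum_{r\ge0}t_r\langle\lambda^r,\mathbf 1\rangle\ge D$, and hence $t_0>0$.

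At least $n+m$ responses are therefore needed when $m<s$, and at least $n+s$ when $m\ge s$. ∎

## 6. Conclusion

The Charnes–Cooper approach does not need a Lipschitz value function or a closed efficiency graph. Under partial calmness and the compactness condition (A2), the only obstruction to a KKT rule is an abnormal relation among non-calm responses. When the lower-level objectives and all constraints are piecewise affine, the rule holds at every relaxed local solution without either assumption.

For general nonlinear data, partial calmness remains a restrictive hypothesis, and we have not removed it. Example 5.2 also shows that the abnormal alternative can be the only one that holds when $\bar y$ itself is not calm. Treating such points requires more information than the subgradients appearing in $(R_1)$.
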